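\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propsn}{Proposition}
\newtheorem{corl}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eop}{\hfill$\square$}
\newcommand{\pf}[1]{\medskip\noindent\underline{\textbf{Proof of #1:}}}

\title{How Costly Must Communication Be: The Onset of Stability in Congestion Games with Few Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When coalitions compete for a few congestible links, every partition can be unstable under free communication. Sultana and Kavitha observed that a communication cost can restore stability. This paper asks how small that cost can be, and which partitions appear first. We consider $N$ players and a fixed number $M\ge2$ of links, whose rewards sum to one and are shared equally by their users. Partitions operate at pure Nash equilibria. Deviators are pessimistic, but expect at least what they can guarantee.

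For large $N$ we prove the following. a) The least stabilizing cost lies between the orders $N^{-3}$ and $N^{-2}$. b) Outside a set of rewards of arbitrarily small measure, it is of order $N^{-5/2}$, for every $M$. For these rewards and at costs of this order, every stable partition contains order $\sqrt N$ coalitions whose sizes are of order $\sqrt N$; a partition with just one non-singleton coalition needs a cost of order $N^{-2}$. c) With two links, rational approximations of the rewards govern both the cost and the size of coalitions that achieve stability. Rational rewards produce both extreme orders.
\end{abstract}

\section{Introduction}

Users of a congested system can gain by coordinating their choices, but coordination takes effort. Sultana and Kavitha \cite{SK} model this trade-off as a partition form game on parallel links. A coalition with $l$ members pays a communication cost $(l-1)\beta$, and the coalitions play a Nash equilibrium (NE) against each other. A partition is stable if no new coalition can do better under the least favourable reaction of the others.

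They find that with limited resources, where only a few links matter, there may be no stable partition at $\beta=0$. Their computations with five players show stability appearing at larger $\beta$, mostly in partitions with a single non-singleton coalition. They also prove that the partition into singletons is stable once $\beta$ is large. Hence there is a least cost $\beta^*$ at which some partition is stable. \textit{How large is $\beta^*$ when many players share a few links, and what is stable near it?}

We answer this for the equi-divisible congestion of \cite{SK}, with a fixed number of links of total reward one, a large number $N$ of players, and partitions operating at pure NEs. Moving one player changes the reward of each of the others by $O(N^{-2})$, so $N^{-2}$ is the natural guess. It is an upper bound, and $N^{-3}$ is a lower bound (Theorem \ref{thm_all}). Both orders occur, but neither is typical. Outside a set of rewards of small measure, \textit{$\beta^*$ is of order $N^{-5/2}$, and stability at such costs requires about $\sqrt N$ coalitions of about $\sqrt N$ members each} (Theorem \ref{thm_typ}). The exponent does not depend on the number of links.

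The mechanism is as follows. Every coalition has one member for whom it pays nothing, so $\beta$ acts as a bonus per coalition. Many such bonuses are needed to stop $N-1$ players from uniting against the last one. Many coalitions must therefore form, and most are small. But a small coalition can rarely place its indivisible members so as to earn almost exactly its proportional share, and those that fall short will regroup. The two effects balance at size $\sqrt N$.

For two links we make this arithmetic explicit. The relevant quantity is the smallest denominator of a fraction in an interval of length $1/N$ around the first reward (Theorem \ref{thm_two}). For instance, if the rewards are in the golden ratio, then at every cost above a constant times $N^{-5/2}$ there is a stable partition in which all coalitions but at most one have the same Fibonacci number of members.

The closest work is \cite{SK}. It describes the stable costs of a given partition and NE in terms of the worths of all coalitions, but does not estimate them as $N$ grows. Pessimal blocking in a constant-sum queueing game leads instead to duopolies \cite{SKN}. The theory of approximate cores \cite{SS,KW} and of the cost of stability \cite{Bach} obtains stability by charging the deviators or subsidizing the incumbents. Here both face the same cost, and stability is exact. From club theory \cite{Pauly,KW} we borrow the idea of forming groups of the best per capita size; the new point is to choose an NE that also satisfies the leftover group. Smallest denominators in short intervals are studied in \cite{CH,Marklof}, and our construction for three or more links uses the flatness theorem \cite{KL}. We know of no earlier estimate of the order of $\beta^*$.

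\section{Problem Description and Preliminaries}

There are $N$ players and $M\ge2$ links. Link $a$ has reward $\mu_a>0$, which its users share equally, and $\sum_a\mu_a=1$. This is the limited-resources scenario of \cite{SK} with the negligible links removed.

Let $\Pa=\{\C_1,\dots,\C_n\}$ be a partition, with sizes $l_i=|\C_i|$. We also write it as $[l_1,\dots,l_n]$. The grand coalition (GC) is $[N]$, and the all-alone partition (ALC) is $[1,\dots,1]$. Coalition $i$ chooses $x_i\in\Z_+^M$ with coordinate sum $l_i$. With the \textit{load} $X=\sum_ix_i$, its reward is
\[
u_i=\sum_{a:X_a>0}\mu_a\frac{x_{ia}}{X_a},
\]
and its worth is $u_i-(l_i-1)\beta$. The NEs of this game among the coalitions do not depend on $\beta$.

\subsection*{Anticipated worth of a new coalition}

In \cite{SK}, a new coalition of size $s$ anticipates its least reward over all pure NEs of all partitions that contain it, and pure NEs are assumed to exist. With few links they need not. For example, take two equal links and $[N-1,1]$ with $N\ge4$. The large coalition sends all but one of its members to the link of the singleton, who then switches.

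Let $\nu^{\rm NE}(s)$ be the least reward just described if there is at least one such pure NE. Otherwise let it be the corresponding minimum over mixed NEs. Let $\nu^{\rm sec}(s)$ be the largest expected reward that the coalition can guarantee, by randomizing, against every allocation of the outsiders. A \textit{pessimal rule} is any function $\underline\nu$ with
\begin{equation}\label{eq_rule}
\nu^{\rm sec}(s)\le\underline\nu(s)\le\nu^{\rm NE}(s),\qquad 1\le s\le N.
\end{equation}
\textit{All three theorems hold for every pessimal rule.} The upper end of \eqref{eq_rule} agrees with the rule of \cite{SK} whenever the required pure NEs exist. The minimum over all mixed NEs is another example.

\section{Stability Notions and Equilibria}

\subsection{Blocking and stability}

\begin{defn}
A partition together with a pure NE is \textit{stable} at $\beta$ if each coalition can divide its worth among its members so that the payoffs $\psi_j$ satisfy
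\begin{equation}\label{eq_block}
\sum_{j\in\C}\psi_j\ge\underline\nu(|\C|)-(|\C|-1)\beta
\end{equation}
for every non-empty $\C\notin\Pa$. A partition is stable if this holds at one of its pure NEs. We write $\beta^*$ for the least $\beta\ge0$ at which some partition is stable.
\end{defn}

It is convenient to rescale. Define the cost $b$, the \textit{gain} $g_i$ and the \textit{anticipated gain} $h(s)$ by
\begin{gather*}
b=N^2\beta,\qquad g_i=N^2(u_i-l_i/N),\\
h(s)=N^2(\underline\nu(s)-s/N).
\end{gather*}
The \textit{surplus} of a player $j\in\C_i$ is $y_j=(g_i+b)/l_i$.

\begin{propsn}\label{prop_stab}
A partition with a given pure NE is stable if and only if, for every non-empty set $\C$ of players,
\begin{equation}\label{eq_stab}
\sum_{j\in\C}y_j\ge h(|\C|)+b.
\end{equation}
\end{propsn}
\noindent\textbf{Proof:} By \eqref{eq_rule}, inequality \eqref{eq_block} is automatic for $\C\in\Pa$. The payoff vectors that satisfy it for all $\C$ are non-negative. They form a convex set that is invariant under permutations within coalitions. So it suffices to test equal division, as in \cite[Lemma 1]{SK}. This gives $\psi_j=1/N-\beta+y_j/N^2$, and \eqref{eq_block} becomes \eqref{eq_stab}. \eop

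\subsection{Notations}

Fix $\eta>0$ with $\mu_a\ge\eta$ for all $a$. Unless stated otherwise, positive constants $c,C,\dots$ depend only on $M$ and $\eta$, and \textit{$N$ is sufficiently large in terms of $M$ and $\eta$}. The unnumbered constants $c,C$ may change from line to line.

For $z\in\R^M$, let $l(z)=\sum_az_a$ be its size and $|z|$ its maximum norm. Let $\|z\|$ be its distance from $\Z^M$ in that norm; the same notation is used for scalars. If $l(z)$ is an integer, a \textit{rounding} of $z$ is a vector $x$ with $l(x)=l(z)$ and $x_a\in\{\lfloor z_a\rfloor,\lfloor z_a\rfloor+1\}$. Such a $z$ is a convex combination of its roundings, because a slice of the unit cube at an integer coordinate sum has integer vertices.

For a load $X$ with positive entries, put
\[
\delta=X-N\mu,\quad w_a=\frac{N\delta_a}{X_a},\quad e(z)=z-\frac{l(z)}NX.
\]
Thus $e(x)$ measures how far $x$ is from a proportional part of $X$. Since $w\cdot X=0$ and $N^2(\mu_a/X_a-1/N)=-w_a$, a coalition playing $x$ has gain
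\begin{equation}\label{eq_gain}
g=-w\cdot x=-w\cdot e(x).
\end{equation}
\textit{All remaining proofs are in the Appendix.}

\subsection{Structure of the equilibria}

Let all $X_a\ge2$. An integer vector $0\le x\le X$ is \textit{admissible} for $X$ if, whenever $x_a\ge1$ and $a'\ne a$,
\begin{equation}\label{eq_adm}
\frac{\mu_a(X_a-x_a)}{X_a(X_a-1)}\ge\frac{\mu_{a'}(X_{a'}-x_{a'})}{X_{a'}(X_{a'}+1)}.
\end{equation}
The left side is the loss from withdrawing a member from $a$, and the right side is the benefit of adding one to $a'$. A coalition's reward is separable and concave in its own allocation, so single moves suffice to test optimality (cf.\ \cite{HT}). Hence \textit{a pure NE with load $X$ is exactly a decomposition of $X$ into admissible vectors.}

With $\sigma=l(x)/N$ and $e=e(x)$, inequality \eqref{eq_adm} reads
\begin{equation}\label{eq_adm2}
(1-\sigma)\Delta_{aa'}\ge\frac{N^2\mu_ae_a}{X_a(X_a-1)}-\frac{N^2\mu_{a'}e_{a'}}{X_{a'}(X_{a'}+1)},
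\end{equation}
where
\begin{align}
\Delta_{aa'}&=N^2\Big(\frac{\mu_a}{X_a-1}-\frac{\mu_{a'}}{X_{a'}+1}\Big)\nonumber\\
&=\frac{N(1-\delta_a)}{X_a-1}+\frac{N(1+\delta_{a'})}{X_{a'}+1}.\label{eq_Delta}
\end{align}

\begin{lemma}\label{lem_ne}
Let $c_0=\eta/4$. There are constants $R,C$ with the following properties.

i) Every pure NE of a partition other than GC has $|\delta|\le R$, all $|e(x_i)|\le R$, and all $\Delta_{aa'}\ge0$.

ii) For each $1\le s\le c_0N$ there is a load with $|\delta|\le R$ and all $\Delta_{aa'}\ge-Cs/N$, for which every rounding of $s\mu$ is admissible.

iii) ALC has a pure NE whose load $X^\circ$ satisfies $|\delta|\le C\|N\mu\|$. For each $s\le c_0N$, the partition $[s,1,\dots,1]$ has a pure NE with the same load. \eop
\end{lemma}

\begin{lemma}\label{lem_h}
Let $A=M/(4\eta)$. For all $s$,
\[
-A\le h(s)\le C(\|N\mu\|+s/N).
\]
Moreover, $h(N-1)\ge1/2$. \eop
\end{lemma}

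\section{Influence of a Small Communication Cost}

We begin with bounds that hold for all rewards.

\begin{thm}\label{thm_all}
There are constants $C_1,C_2$ such that, for large $N$:

i) ALC is stable whenever $b\ge C_1(\|N\mu\|+1/N)$.

ii) GC is never stable. If a partition into $n$ coalitions is stable at a pure NE, then $nb\ge1/2$, and at least $n/2$ of its coalitions satisfy
\begin{equation}\label{eq_fair}
l_i\le4N/n\le8Nb\quad\mbox{and}\quad|g_i|\le C_2b.
\end{equation}
In particular, $\frac12N^{-3}\le\beta^*\le C_1N^{-2}$. \eop
\end{thm}

\noindent\textbf{Remarks:} (1) For fixed rewards and large $N$, nothing is stable under free communication, however much one link dominates the others.

(2) By \eqref{eq_fair}, stability at a small cost needs many coalitions that are both small and nearly fairly rewarded. By \eqref{eq_gain}, such a coalition is a short integer vector on which the linear form $w\cdot x$ almost vanishes. This is where Diophantine approximation enters.

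\section{Stable Partitions}

\subsection{Two links}

Let $\mu=(\theta,1-\theta)$. Put $X^-=\lfloor N\theta\rfloor$, $X^+=X^-+1$, and
\[
I=(X^-/N,\ X^+/N).
\]
Let $q$ be the \textit{smallest denominator of a fraction in the open interval $I$}. Call $p/s$ a \textit{one-sided best approximation} of $\theta$ if the closed interval between $\theta$ and $p/s$ contains no fraction with denominator less than $s$.

\begin{thm}\label{thm_two}
Let $M=2$. There are constants $c,K$ such that, for large $N$:

i) For every $\beta\ge K/(qN^2)$, some partition $[s,\dots,s,r]$ with $0\le r<s$ is stable, where $s$ is the denominator of a one-sided best approximation of $\theta$. (The last coalition is absent if $r=0$.)

ii) No partition is stable for $\beta<c\|N\theta\|/(qN^2)$. \eop
\end{thm}

Thus $\beta^*$ has order $1/(qN^2)$ as long as $N\theta$ stays away from the integers.

\begin{corl}\label{cor_two}
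Fix $\theta$ and let $N$ be large. Constants may now depend on $\theta$.

a) Let $\theta$ be rational with reduced denominator $d$. Then $\beta^*$ has order $N^{-3}$ if $d$ divides $N$, and order $N^{-2}$ otherwise.

b) Let $\theta$ be badly approximable, that is, $\inf_{s\ge1}s\|s\theta\|>0$. Then $q$ has order $\sqrt N$, and
\[
c\|N\theta\|N^{-5/2}\le\beta^*\le CN^{-5/2}.
\]
\end{corl}

\noindent\textbf{Remarks:} (1) With two equal links, one additional player can multiply $\beta^*$ by a factor of order $N$.

(2) The number $q$ has a strategic meaning. If $p/q\in I$ and $N\theta\notin\Z$, then $q$ players who split as $(p,q-p)$ earn strictly more than their proportional share, whatever the others do.

(3) One-sided best approximations are convergents or intermediate fractions of the continued fraction of $\theta$ (see \cite{Kh}). For $\theta=(\sqrt5-1)/2$ their denominators are the Fibonacci numbers, which gives the example in the Introduction.

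\subsection{Typical rewards on any fixed number of links}

We now state the main result. Measure refers to the uniform probability measure on the simplex of reward vectors.

\begin{thm}\label{thm_typ}
Fix $M\ge2$ and $\varepsilon>0$. There is $K=K(M,\varepsilon)$ such that, for each sufficiently large $N$, the following hold for all $\mu$ outside a set (depending on $N$) of measure at most $\varepsilon$.

i) No partition is stable for $\beta<N^{-5/2}/K$.

ii) Some partition is stable for every $\beta$ with
\[
KN^{-5/2}\le\beta\le N^{-2}/K.
\]

iii) If $\beta\le N^{-2}/K$, every stable partition has at least $1/(4N^2\beta)$ non-singleton coalitions.

\noindent Further, for each $T>0$ there is $t=t(M,\varepsilon,T)>0$ such that, for each sufficiently large $N$ and outside a set of measure at most $\varepsilon$:

iv) Every partition that is stable at some $\beta\le TN^{-5/2}$ has at least $\sqrt N/(4T)$ coalitions with sizes between $t\sqrt N$ and $8T\sqrt N$. \eop
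\end{thm}

\noindent\textbf{Remarks:} (1) By part (iii), a partition with one non-singleton coalition needs a cost of order at least $N^{-2}$, which is about $\sqrt N$ times $\beta^*$. So the pattern seen for five players in \cite{SK} does not describe the onset of stability in large populations.

(2) For $M=2$, Theorem \ref{thm_two} removes the upper limit in part (ii). For $M\ge3$ we do not decide existence between $N^{-2}/K$ and $C_1N^{-2}$. This does not affect $\beta^*$.

(3) It is essential that partitions operate at pure NEs, as they do in \cite{SK}. Randomization removes the arithmetic obstruction, as the next result shows.

\begin{propsn}\label{prop_mixed}
Suppose that partitions may operate at mixed NEs, and that $\underline\nu$ is the minimum over all mixed NEs. Then the least stabilizing cost has order $N^{-3}$ for every fixed $\mu$. \eop
\end{propsn}

\section*{Conclusions}

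With a fixed number of equally shared links and many players, some communication cost is necessary for stability. Under pure NEs and pessimal anticipation, the cost needed is typically of order $N^{-5/2}$, and it supports many coalitions of intermediate size. Rational rewards can move this threshold to order $N^{-3}$ or $N^{-2}$.

Our bounds determine orders of magnitude only. For uniformly random $\theta$, the ratio $q/\sqrt N$ is closely related to quantities with a known limit law \cite{Marklof}. It remains open whether $N^{5/2}\beta^*$ has one for the rule $\nu^{\rm NE}$.

\section{Appendix}

\pf{Lemma \ref{lem_ne}}
\textbf{Part (i):} Some link $a^*$ has load at least $N/M$, and withdrawing a member from it costs at most $M/N$. Hence no link is empty.

No link with load at least two is used by one coalition alone. That coalition could withdraw a member for free and place it on a link used by an opponent. No link has load one either. Every coalition other than its user would obtain at least $\eta/2$ by joining it, so none of them would use $a^*$, which is the case just excluded.

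Thus $\pi_{ia}:=x_{ia}/X_a<1$ for all $i,a$. If $\pi_{ia}>0$, then \eqref{eq_adm} gives
\begin{equation}\label{eq_pi}
(1-\pi_{ia})\frac{\mu_a}{X_a-1}\ge(1-\pi_{ia'})\frac{\mu_{a'}}{X_{a'}+1}.
\end{equation}
The shares on each link sum to one, so some $i$ has $\pi_{ia}>0$ and $\pi_{ia}\ge\pi_{ia'}$. For this $i$, \eqref{eq_pi} gives $\Delta_{aa'}\ge0$, that is,
\[
(\delta_a-1)/\mu_a\le(\delta_{a'}+1)/\mu_{a'}.
\]
As $l(\delta)=0$, it follows that $|\delta|\le1+1/\eta$.

The two fractions in \eqref{eq_pi} therefore have ratio $1+O(1/N)$. So $\pi_{ia}\le\pi_{ia'}+C/N$ for all $i,a,a'$, the case $\pi_{ia}=0$ being trivial. Since $l_i/N$ is a weighted average of the $\pi_{ia}$, we get $|e(x_i)|\le C$.

\textbf{Part (ii):} Put $\sigma=s/N\le1/8$, $k_a=\lfloor s\mu_a\rfloor$ and
\[
\phi_a(m)=\frac{\mu_a(m-1-k_a)}{m(m-1)}.
\]
Let $R'$ be a large constant. For $m=N\mu_a+d$ with $|d|\le R'+1$, expansion gives
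\begin{equation}\label{eq_phi}
N^2\phi_a(m)=N(1-\sigma)-(1-2\sigma)\frac d{\mu_a}+O(1).
\end{equation}
The error is bounded independently of $R'$ once $N$ is large in terms of $R'$.

Choose $X$ to maximize $\sum_a\sum_{m=2}^{X_a}\phi_a(m)$ among the loads with $|\delta|\le R'$. If $\delta_a>R'-1$, move one unit from $a$ to a link with $\delta_{a'}\le0$. If $\delta_{a'}<1-R'$, move one unit to $a'$ from a link with $\delta_a\ge0$. Either move is feasible, and by \eqref{eq_phi} it increases the objective when $R'$ is large. Hence $|\delta|\le R'-1$. All single moves are then feasible, so $\phi_a(X_a)\ge\phi_{a'}(X_{a'}+1)$ for $a\ne a'$.

This implies \eqref{eq_adm} for every real $x\in\prod_a[k_a,k_a+1]$, so the roundings of $s\mu$ are admissible. For $x=s\mu$ we have $e(x)=-\sigma\delta$, and \eqref{eq_adm2} yields $\Delta_{aa'}\ge-C\sigma$. Take $R\ge R'$.

\textbf{Part (iii):} If $\|N\mu\|\ge\eta/2$, take any pure NE of ALC, which exists by \cite{Ros}, and use part (i). Otherwise let $X^\circ$ be the integer vector nearest to $N\mu$. It has size $N$, and $\delta_a/\mu_a\le1/2\le(\delta_{a'}+1)/\mu_{a'}$. This says that all unit vectors are admissible.

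Write $X=X^\circ$ and
\[
d_a(m)=\frac{\mu_a(X_a-m)}{X_a(X_a-1)},\qquad m\ge1.
\]
Select the $s$ largest of these numbers, and let $x_a$ count those selected from link $a$. Then $d_a(x_a)\ge d_{a'}(x_{a'}+1)$ whenever $x_a\ge1$. The first term is the left side of \eqref{eq_adm}. The second is at least its right side, because $2x_{a'}+1\le X_{a'}$. So $x$ is admissible, and singletons fill $X-x$. \eop

\pf{Lemma \ref{lem_h}}
Let the coalition play a random rounding $x$ of $s\mu$ with mean $s\mu$, and let the outsiders play $z$. Each $x_a$ has variance at most $1/4$. By Cauchy--Schwarz, with $0/0=0$,
\[
\E\frac{x_a}{x_a+z_a}\ge\frac{(\E x_a)^2}{\E[x_a(x_a+z_a)]}\ge\frac{s\mu_a}{s\mu_a+z_a+\frac1{4s\mu_a}}.
\]
Multiply by $\mu_a$, sum, and apply Cauchy--Schwarz again. The reward is at least $s/(N+A/s)\ge s/N-A/N^2$. So $h(s)\ge-A$.

For $s=N-1$, use a random rounding with $\E(x_a+1)=(N+M-1)\mu_a$. On link $a$ the outsider gets
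\[
\mu_a\,\E\frac1{x_a+1}=\frac1{N+M-1}+O(N^{-3}).
\]
All links are used, so the coalition gets the rest. Hence $h(N-1)\ge M-1-O(1/N)\ge1/2$.

For $s\le c_0N$, the upper bound follows from \eqref{eq_gain} and Lemma \ref{lem_ne}(i),(iii). For larger $s$ it suffices to show $h(s)\le C$. Clearly $h(N)\le0$. If $s<N$ and a pure NE defines $\nu^{\rm NE}(s)$, use Lemma \ref{lem_ne}(i). Otherwise take a mixed NE of $[s,N-s]$. The opponent's gain is at least $-A$ and the two gains sum to at most zero, so $h(s)\le A$. \eop

\pf{Theorem \ref{thm_all}}
\textbf{Part (i):} At the load $X^\circ$, every singleton has $y_j\ge b-C\|N\mu\|$. Condition \eqref{eq_stab} is automatic for singletons. For $s\ge2$ we have $(s-1)b\ge sb/2$, so it follows from Lemma \ref{lem_h} when $C_1$ is large.

\textbf{Part (ii):} Under GC all $y_j\le b/N$, and \eqref{eq_stab} fails for $N-1$ players. For any other partition all links are used, so $\sum_ig_i=0$ and $\sum_jy_j=nb$. Omit a player of largest surplus, which is non-negative. Then \eqref{eq_stab} gives $nb\ge h(N-1)\ge1/2$.

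Let $G=\frac12\sum_i|g_i|$. If $G>0$, apply \eqref{eq_stab} to the union of the coalitions with negative gain. This gives $-G+nb\ge-A$, so $G\le(2A+1)nb$. By Markov's inequality, at most $n/4$ coalitions have $|g_i|>8(2A+1)b$, and at most $n/4$ have $l_i>4N/n$. This proves \eqref{eq_fair}. The lower bound on $\beta^*$ follows from $n\le N$. \eop

\pf{Theorem \ref{thm_two}}
Put $D=\|N\theta\|$. In this proof $\delta$ and $e$ denote first coordinates. By \eqref{eq_gain},
\begin{equation}\label{eq_g2}
g=-\omega e,\qquad\omega=\frac{N^2\delta}{X_1X_2},\qquad|\omega|\ge4|\delta|.
\end{equation}
By \eqref{eq_Delta}, $\Delta_{12}$ and $\Delta_{21}$ are $1-\delta$ and $1+\delta$ times factors that are at least $4$. If $D>0$, Lemma \ref{lem_ne}(i) therefore shows that every pure NE outside GC has $X_1\in\{X^-,X^+\}$, so that $D\le|\delta|<1$. Exchanging the links exchanges these two cases and preserves $q$.

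For these loads, \eqref{eq_adm2} becomes
\begin{equation}\label{eq_adm3}
-(1-\sigma)(1+\delta)\lambda'\le e\le(1-\sigma)(1-\delta)\lambda,
\end{equation}
with $\lambda,\lambda'=1+O(1/N)$. The right inequality is required when $x_1\ge1$, and the left one when $x_2\ge1$. For a small constant $c_1\le c_0$ and $x\in\Z_+^2$ with $1\le l(x)\le c_1DN$, it follows that:
\begin{itemize}
\item[(a)] if $g\ge0$ and $|e|<1$, then $x$ is admissible;
\item[(b)] if $g<0$ and $x$ is admissible, then $|e|<1$.
\end{itemize}
Indeed, for $X_1=X^+$ we have $\delta\ge\sigma/c_1\ge1/(c_1N)$. So the left end of \eqref{eq_adm3} is at most $-1$, and the right end lies in $(0,1)$.

\textbf{Part (i):} Lowering $\underline\nu$ preserves stability, so assume $\underline\nu=\nu^{\rm NE}$.

\textit{Step 1: an NE that favours the leftover group.} Suppose that $s\le c_1DN$ and that $I$ contains no integer multiple of $1/s$. Write $N=ms+r$ with $0\le r<s$.

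Take $X$ from Lemma \ref{lem_ne}(ii). For small $c_1$ we have $|\delta|\le1+Cs/N<1+D$. Since $\|\delta\|=D$, this forces $|\delta|<1$. By symmetry let $X_1=X^+$. Put $p_s=\lfloor s\theta\rfloor+1$ and
\begin{align*}
e_s&=p_s-sX^+/N\in[0,1),\\
e_r&=\lfloor rX^+/N\rfloor-rX^+/N\in(-1,0].
\end{align*}
The number
\[
j=me_s+e_r=mp_s+\lfloor rX^+/N\rfloor-X^+
\]
is an integer in $(-1,m)$. Let $j$ coalitions of size $s$ put $p_s-1$ members on link 1, and let the other $m-j\ge1$ put $p_s$. Both allocations are roundings of $s\mu$. Let the leftover group put $\lfloor rX^+/N\rfloor$ members there, which is admissible by (a).

This is a pure NE of $[s,\dots,s,r]$. The leftover group has non-negative gain, and
\begin{equation}\label{eq_hs}
h(s)\le-\omega e_s\le0.
\end{equation}

\textit{Step 2: $h(s)\le Cs/N$ for all $s$.} For $s>c_1DN$ use Lemma \ref{lem_h}. In view of Step 1, it remains to treat $s\le c_1DN$ with some $p/s\in I$. At the load $X^\circ$, the vector $(p,s-p)$ has $|e|<s/N$ and $0<g\le Cs/N$. It is admissible by (a), and singletons complete an NE.

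\textit{Step 3: a good size.} Let $p/q\in I$. Its Farey parents $p'/q'<p/q<p''/q''$ satisfy $q'+q''=q$ and are at distance $1/(q'q'')$. Neither lies in $I$, so they enclose $I$, and $q'q''\le N$. The parent $p_0/s_0$ with the smaller denominator therefore satisfies
\begin{equation}\label{eq_s0}
2s_0\le q,\qquad s_0q\le2N,\qquad|s_0\theta-p_0|\le2/q.
\end{equation}

Let $b\ge K/q$, so that $b/s_0\ge K/(2N)$. If $b\ge2C_1D$ and $K\ge4C_1$, then ALC is stable by Theorem \ref{thm_all}, and we take $s=1$. Otherwise $2s_0\le8C_1DN/K\le c_1DN$ for large $K$.

By Lemma \ref{lem_ne}(iii), pure NEs define $h(s_0)$. In any of them the coalition can deviate to $x'=(p_0,s_0-p_0)$. By Lemma \ref{lem_ne}(i), the resulting load $X'$ is within $C$ of $N\mu$. Its vector $w'$ is thus bounded, and $w'\cdot\mu=-w'\cdot(X'-N\mu)/N\le0$. The deviation therefore has gain at least $-w'\cdot(x'-s_0\mu)$, and so $h(s_0)\ge-C/q$.

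\textit{Step 4: stability.} Let $s$ maximize $f(s)=(h(s)+b)/s$ over $1,\dots,N$. For large $K$ we have $f(s_0)\ge0.9\,b/s_0$, while for $s'\ge2s_0$ Step 2 gives
\[
f(s')\le\frac b{2s_0}+\frac CN<0.9\,\frac b{s_0}.
\]
Thus $s<2s_0\le\min(q,c_1DN)$, and Step 1 applies.

In that NE each coalition of size $s$ has gain at least $h(s)$, so its members have surplus at least $f(s)$. Members of the leftover group have surplus at least $b/r\ge b/s\ge f(s)$, by \eqref{eq_hs}. Every surplus is thus at least $\max f$, which implies \eqref{eq_stab}.

\textit{Step 5: $p_s/s$ is a one-sided best approximation.} Suppose that $p'/s'\in[\theta,p_s/s]$ with $s'<s$. Since $s'<q$, we have $p'/s'\ge X^+/N$ and
\[
e':=p'-s'X^+/N\in[0,e_s].
\]
Also $(p'-1)/s'\notin I$, so $p'-1=\lfloor s'X^-/N\rfloor$.

Consider a pure NE in which a coalition of size $s'$ has negative gain. By (b), its pair $(x_1,X_1)$ is $(p',X^+)$ or $(p'-1,X^-)$. From the second it can reach the first by moving one member. So, with $\omega$ taken at $X^+$, we get $h(s')\ge-\omega e'\ge h(s)$ by \eqref{eq_hs}. As $f(s)>0$, this gives $f(s')>f(s)$, a contradiction.

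\textbf{Part (ii):} Suppose that a partition into $n$ coalitions is stable at $b<cD/q$, with $c$ small. Then $D>0$, and we may assume $X_1=X^+$. Let $p/q\in I$.

Both $\theta$ and $p/q$ lie in $I$, so they lie strictly on the same side of every multiple of $1/N$. By \eqref{eq_g2}, the allocation $(p,q-p)$ has positive gain against every allocation of the outsiders. Hence $h(q)>0$. It suffices to find $q$ players with total surplus at most $b$.

Take a coalition satisfying \eqref{eq_fair}, with size $l$ and allocation $x$. By \eqref{eq_g2},
\[
|x_1-lp/q|\le|e|+\frac lN\le\frac{C_2b}{4D}+8b<\frac1q.
\]
So $x_1/l=p/q$ and $l\ge q$. Now \eqref{eq_fair} gives $n\le4N/q$ and $q\le8Nb$, whence $q^2\le N/2$.

Next take a coalition $i$ with $g_i\le0$. If $l_i\ge q$, any $q$ of its members have total surplus at most $b$. Suppose $l_i<q$. Since $x_{i1}/l_i\ge X^+/N>p/q$, its error satisfies
\[
e\ge\frac1q-\frac{l_i}N\ge\frac1{2q}.
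\]
Thus $g_i\le-2D/q$. The other players have total surplus at most $nb+|g_i|$. The $q-l_i$ poorest of them have total surplus at most
\[
\frac qN(nb+|g_i|)\le4b+|g_i|/2.
\]
Together with $\C_i$ they have at most $5b-D/q<b$. \eop

\pf{Corollary \ref{cor_two}}
a) If $d$ divides $N$, then $\|N\mu\|=0$ and Theorem \ref{thm_all} applies. Otherwise $\theta\in I$, so $q\le d$ and $\|N\theta\|\ge1/d$. Apply Theorem \ref{thm_two}.

b) From $c/q^2\le|\theta-p/q|<1/N$ we get $q^2\ge cN$. By \eqref{eq_s0}, $c/s_0\le2/q$ and $s_0\le2N/q$, so $q^2\le CN$. Apply Theorem \ref{thm_two}. \eop

\pf{Theorem \ref{thm_typ}}
We discard a bounded number of sets of rewards, each of which can be given arbitrarily small measure. First choose $\eta$ small and discard the $\mu$ with $\min_a\mu_a<\eta$.

\textit{Step 1: probability estimates.} Let $\X(\mu)$ be the set of loads with $|X-N\mu|\le R$. Let $H=\{z\in\R^M:l(z)=0\}$, and write $\bar z$ for the orthogonal projection of $z$ onto $H$.

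Consider \textit{independent} random vectors $X$ and $\delta$. Here $X$ is uniform on the loads with all $X_a\ge\eta N/2$, and $\delta$ is uniform on $\{\delta\in H:|\delta|\le R\}$. For any event $E$ concerning $(X,\delta)$, the remaining $\mu$ such that $(X,X-N\mu)\in E$ for some $X\in\X(\mu)$ have measure at most $C\Pr(E)$. Indeed, there are $O(N^{M-1})$ loads, and for each of them the map $\delta\mapsto(X-\delta)/N$ scales volume by $N^{1-M}$.

For non-constant $k\in\Z^M$, integers $l\ge1$ and $\tau>0$,
\begin{align}
\Pr(\|k\cdot X/N\|\le\tau)&\le C(\tau+|\bar k|/N),\label{eq_p1}\\
\Pr(\|lX/N\|\le\tau)&\le C(\tau+l/N)^{M-1}.\label{eq_p2}
\end{align}
To see this, add independent uniform noise in $[0,1/N)$ to the first $M-1$ coordinates of $X/N$. The result has bounded density on the unit cube. For a uniform point of the cube, a non-zero integer linear form is uniform modulo one, and so is $l$ times the point. The noise accounts for the second terms. In the same way, $\{\mu:\|l\mu\|\le\tau\}$ has measure at most $C\tau^{M-1}$.

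\textit{Step 2: non-degeneracy, and part (iii).} We require of all $X\in\X(\mu)$ that
\begin{equation}\label{eq_gen}
|w\cdot z|\ge\kappa\quad\mbox{and}\quad|\Delta_{aa'}|\ge\kappa
\end{equation}
for all non-constant $z\in\{-1,0,1\}^M$ and all $a\ne a'$. Given $X$, each of $w\cdot z$ and $\Delta_{aa'}$ is affine in $\delta$, with two coefficients that differ by at least one. Its gradient on $H$ is thus bounded below, and \eqref{eq_gen} fails on measure at most $C\kappa$. Fix $\kappa$ small. From now on constants may depend on $\kappa$.

A singleton on link $a$ has $|g|=|w_a|\ge\kappa$. If $b<\kappa/C_2$, none of the at least $n/2\ge1/(4b)$ coalitions in \eqref{eq_fair} is a singleton. This proves (iii).

\textit{Step 3: parts (i) and (iv).} Fix $T'>0$, put $\gamma=T'/\sqrt N$, and let $0<t\le1$. Consider the event that some $x\in\Z^M$ satisfies
\begin{equation}\label{eq_bad}
1\le l(x)\le t\sqrt N,\quad|e(x)|\le R,\quad|w\cdot x|\le\gamma.
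\end{equation}
Given $X$ and a size $l$, there are $O(1)$ candidates $x$. Each has $|e(x)|\ge Z_l:=\|lX/N\|$.

If $M=2$, then \eqref{eq_gen} gives $|w\cdot x|\ge\kappa Z_l$. By \eqref{eq_p2}, the probability that \eqref{eq_gen} and \eqref{eq_bad} both hold is at most
\[
C\sum_{l\le t\sqrt N}(\gamma+l/N)\le C(tT'+t^2).
\]

Let $M\ge3$. The linear form $\delta\mapsto w\cdot e(x)$ has a gradient on $H$ of length at least $|e(x)|$, as one sees by evaluating it at $\delta=e(x)$. So size $l$ contributes at most $C\,\E\min(1,\gamma/Z_l)$ to the probability. By \eqref{eq_p2},
\begin{align*}
\E\min(1,\gamma/Z_l)&\le\gamma+C\int_\gamma^1\Big(\frac\gamma u+\frac lN\Big)^2du\\
&\le C(\gamma+l^2/N^2).
\end{align*}
The sum over $l$ is again at most $C(tT'+t^2)$.

Choose $t$ small and discard the corresponding rewards. Then in every pure NE outside GC, a coalition with $|g_i|\le T'/\sqrt N$ has more than $t\sqrt N$ members. With $T'=C_2T$, this and \eqref{eq_fair} prove (iv). With $T'=C_2$, it contradicts \eqref{eq_fair} whenever $b\le t/(8\sqrt N)$, which proves (i).

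\textit{Step 4: part (ii) for $M=2$.} At most $t^2N$ fractions in $(0,1)$ have denominator at most $t\sqrt N$. Each lies in at most one of the intervals $I$. So $q>t\sqrt N$ outside measure $t^2$, and Theorem \ref{thm_two}(i) applies.

\textit{Step 5: integer points in a thin body.} From now on let $M\ge3$. Call $X\in\X(\mu)$ \textit{interior} if all $\Delta_{aa'}\ge\kappa$. By \eqref{eq_adm2} there is a constant $\rho\in(0,1)$ such that, for interior $X$, every $x\in\Z^M$ with
\begin{equation}\label{eq_int}
1\le l(x)\le N/2\quad\mbox{and}\quad|e(x)|\le\rho
\end{equation}
is admissible. Here $0\le x\le X$ because $-1<x_a\le X_a/2+1$.

Let $K$ be large. For each power of two $\gamma$ in $[K/(8\sqrt N),1/K]$, put $L=\min(\gamma^{-3/2},\sqrt N)$ and
\[
B=\{z:|l(z)|\le L,\ |e(z)|\le\rho/4,\ |w\cdot z|\le\gamma\}.
\]
We claim that, outside measure $CK^{-1/2}$, the following hold for all these $\gamma$ and all $X\in\X(\mu)$:
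\begin{itemize}
\item[(A)] $\kappa\|s\mu\|\ge8\gamma$ for all integers $1\le s\le24L$;
\item[(B)] every translate of $B$ contains a point of $\Z^M$.
\end{itemize}
For one $\gamma$, (A) fails on measure at most $CL\gamma^{M-1}\le C\gamma^{1/2}$.

For (B) we use Khinchin's flatness theorem (see \cite{KL}): \textit{there is $F=F(M)$ such that, on any convex body in $\R^M$ without integer points, some form $k\cdot z$ with $k\in\Z^M\setminus\{0\}$ varies by at most $F$.} So if (B) fails, some such $k$ has $|k\cdot z|\le F$ on $B$. This has three consequences.

First, $LX/N\in B$, so $|k\cdot X/N|\le F/L<1$. In particular $k$ is non-constant. Second, $B$ contains a ball of radius $c\gamma$ in $H$, so $|\bar k|\le C/\gamma$. Third, $B$ contains all vectors of $H$ that are orthogonal to $\bar w$ and have length at most $\rho/4$. So $\bar k$ is within distance $C$ of the line $\R\bar w$.

Given $X$, the map $\delta\mapsto\bar w$ is a symmetric linear map of $H$ with eigenvalues in $[1,2/\eta]$. Thus $\bar w$ has bounded density and bounded support in a space of dimension $M-1$. The third event therefore has conditional probability at most $C|\bar k|^{2-M}$.

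The number $\|k\cdot X/N\|$ depends on $k$ only through $\bar k$, and the vectors $\bar k$ form a lattice in $H$. By \eqref{eq_p1}, (B) fails with probability at most
\[
C\!\!\sum_{0<|\bar k|\le C/\gamma}\!\!\Big(\frac1L+\frac{|\bar k|}N\Big)|\bar k|^{2-M}\le\frac C{\gamma L}+\frac C{\gamma^2N}.
\]
Since $1/(\gamma L)\le\gamma^{1/2}+1/(\gamma\sqrt N)$, summing these geometric series over $\gamma$ proves the claim.

Now fix $b\in[K/\sqrt N,1/K]$, and take the $\gamma$ with $4\gamma\le b<8\gamma$.

\textit{Step 6: what a deviating coalition anticipates.} Let $s\le c_2N$, where $c_2\le c_0$ is a small constant. By \eqref{eq_gen}, the load $X$ of Lemma \ref{lem_ne}(ii) is interior. Let $x$ be the rounding of $s\mu$ with the least gain. By \eqref{eq_gen}, every other rounding has a gain larger by at least $\kappa$.

Write $s\mu$ as a convex combination of roundings. Those other than $x$ have total weight at least $|s\mu-x|\ge\|s\mu\|$. Also $-w\cdot s\mu=(s/N)\,w\cdot\delta\le Cs/N$. Hence
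\[
-w\cdot x\le Cs/N-\kappa\|s\mu\|.
\]

We complete $x$ to a pure NE. Note that $|e(x)|\le1+R$, and fix an integer $J\ge\max(3,2(1+R)/\rho)$. Cut the segment from $x$ to $X$ into $J$ equal parts. Using (B), replace each inner division point $z$ by an integer point of $z+B$. The successive differences sum to $X-x$. Each has error at most $\rho$ and size within $2\sqrt N$ of $(N-s)/J$. By \eqref{eq_int} they are admissible. Therefore
\begin{equation}\label{eq_hsmall}
h(s)\le C_3s/N-\kappa\|s\mu\|\qquad(s\le c_2N).
\end{equation}
By Lemma \ref{lem_h} we may enlarge $C_3$ so that $h(s)\le C_3s/N$ for all $s$. The constant $C_3$ does not depend on $K$.

\textit{Step 7: the stable partition.} Take the interior load $X$ of Step 6 for $s=1$. Cut the segment from $0$ to $X$ into $\lceil N/(4L)\rceil$ equal parts, each of size between $3L$ and $4L$. Replace the inner division points by integer points as before.

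The successive differences have sizes in $[L,6L]$, errors at most $\rho/2$, and gains at least $-2\gamma\ge-b/2$. By \eqref{eq_int} they form a pure NE of a partition, and every player has $y_j\ge b/(12L)$.

Take $K\ge24C_3$. Since $b/L\ge K/N$, we have $C_3s/N\le sb/(24L)$. If $s\ge24L$, then also $b\le sb/(24L)$, so $h(s)+b\le sb/(12L)$. If $s<24L$, then (A) and \eqref{eq_hsmall} give $h(s)+b\le C_3s/N$. In both cases \eqref{eq_stab} holds, which proves (ii). \eop

\pf{Proposition \ref{prop_mixed}}
Condition \eqref{eq_stab} remains valid with expected gains, and the surpluses sum to at most $Nb$. The $N-1$ poorest players have at most $(N-1)b$, so stability and $h(N-1)\ge1/2$ require $b\ge1/(2N)$.

For the converse, take a mixed NE of $[s,\dots,s,r]$ with $r<s$. The leftover group has gain at least $-A$, and all gains sum to at most zero. Hence $h(s)\le A/\lfloor N/s\rfloor\le2As/N$.

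Now take a symmetric mixed NE of ALC, in which each player chooses link $a$ with probability $p_a$. Each earns at most $1/N$. By Jensen's inequality, link $a$ offers at least $\mu_a/(1+(N-1)p_a)$. Thus $p_a\ge\eta/2$, and each link is empty with probability at most $\exp(-\eta N/2)$. So every surplus is at least $b-N\exp(-\eta N/2)$. Condition \eqref{eq_stab} is automatic for singletons, and holds for all $s\ge2$ once $b\ge C/N$. \eop

\end{document}
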